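# Tight Settling-Time Bounds for Push-Sum Stochastic Approximation on Unknown Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long the push-sum stochastic approximation algorithm of Lin, Gupta and Liu must run before its mean-square error stays small, when the step-sizes are chosen without knowledge of the network. For the step-size $\alpha_0/(t+1)$ used in their finite-time bound, the time can be doubly exponential in the number of agents, even for identical agents on a fixed graph. Other step-sizes do better, and the paper determines by how much in terms of the smallest push-sum weight $\delta$. Up to factors polynomial in the network size and connectivity period, the optimal worst-case time is $\delta^{-4+o(1)}$ among non-increasing sequences and $\delta^{-3+o(1)}$ among arbitrary sequences. The exponent 3 is reached by following the $k$th update, of size $k^{-1/2}$, with $k^{1/2}$ rounds of communication. The upper bounds allow Markovian noise and any uniformly strongly connected graph sequence. The lower bounds already hold for scalar least-squares regression with independent samples.

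## 1 Introduction

Agents that learn over one-way links generally cannot use doubly stochastic weights. The usual remedy is push-sum [2], in which each agent carries a scalar weight along with its state and reports the ratio of the two. Lin, Gupta and Liu [1] combined push-sum with linear stochastic approximation (SA) under Markovian noise, a setting that includes distributed temporal difference (TD) learning. They analyze the resulting algorithm, Push-SA, for non-increasing step-sizes, and give a finite-time bound for $\alpha_t=\alpha_0/(t+1)$. An attractive feature is that $\alpha_0$ does not depend on the network. The network enters through the constants and the starting time of the bound, which involve an unquantified bound on the iterates.

This paper determines the price of that feature, and how far any other choice of step-sizes can reduce it.

Much of the earlier work concerns the rate in $t$. Nedić and Olshevsky [3, 4] analyzed gradient-push on time-varying graphs and obtained the rate $O(\log t/t)$ for strongly convex problems, again with constants involving a bound on the iterates. This was improved to $O(1/t)$ in [5], and a push-pull TD algorithm with rate $O(1/t)$ on fixed graphs appears in [6]. On fixed graphs, gradient-push is known to be stable for constant step-sizes proportional to the smallest stationary weight [7]. Existing lower bounds for directed networks address the complexity of nonconvex optimization [8] and the loss of linear speedup for push-pull [9].

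Our closest precursor concerns a single agent. Untuned polynomial step-sizes incur a factor exponential in the smoothness constant [10]. Yang, Li, Fatkhullin and He [11] showed that this is unavoidable for the step-size $\eta/\sqrt{t+1}$, using a function on which the iterates first blow up and then recover slowly. Our examples have the same two phases, but the function is one fixed quadratic and the network produces both. To our knowledge, no earlier result identifies the optimal network dependence of a push-sum method over all network-independent step-size sequences.

**Technical Innovation and Contributions.** Let $\delta$ be the smallest push-sum weight that occurs. We prove the following.

| Step-sizes | Worst-case settling time |
|---|---|
| $\alpha_0/(t+1)$ | $\exp(\delta^{-1})$ |
| $\alpha_0/(t+1)^p$ with $0<p<1$ | $\delta^{-1/(p(1-p))}$ |
| best non-increasing sequence | $\delta^{-4}$ |
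| best arbitrary sequence | $\delta^{-3}$ |

Each power of $\delta$ is sharp, up to $o(1)$ in the exponent and polynomial factors in the network size and connectivity period. Thus the monotonicity assumed in [1] costs a full power of $1/\delta$. By comparison, $\delta^{-1+o(1)}$ rounds suffice when the network parameters are known.

There are three technical steps. First, large steps make the iteration matrices signed, so a lower bound must rule out cancellation. We use the sampling noise to compare Push-SA with a deterministic nonnegative system. Second, we build a three-agent network that keeps one agent at a prescribed small weight, almost isolated, against any step-size sequence. Third, the matching upper bounds need a mixing estimate that decays even before the mixing time is reached. We obtain it by Nash's method, which Saloff-Coste and Zúñiga [12] developed for time-inhomogeneous chains.

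**Notation.** Subscripts denote time, and superscripts denote agents or entries. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|Z\|_{L^2}=(\mathbf E\|Z\|^2)^{1/2}$. The all-ones vector is $\mathbf 1$. We put $S_t=\sum_{r<t}\alpha_r$.

## 2 Lower Bounds for Push-SA

There are $N$ agents and a deterministic sequence of directed graphs $\mathbb G_t$, each with all self-arcs. The sequence is *uniformly strongly connected with period $L$* if every $L$ consecutive graphs have a strongly connected union. A *network* means such a sequence. If $(j,i)$ is an arc of $\mathbb G_t$, let $\hat w_t^{ij}$ be the reciprocal of the out-degree of $j$, and otherwise let it be zero. The matrix $\hat W_t=[\hat w_t^{ij}]$ is column stochastic. Push-SA [1] is the recursion

$$
y_{t+1}^i=\sum_j\hat w_t^{ij}y_t^j,\qquad
\tilde\theta_{t+1}^i=\sum_j\hat w_t^{ij}\Big[\tilde\theta_t^j+\alpha_t\big(A(X_t)\theta_t^j+b^j(X_t)\big)\Big],\qquad
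\theta_t^i=\frac{\tilde\theta_t^i}{y_t^i},\tag{1}
$$

with $y_0^i=1$. The weights $y_t^i$ always sum to $N$. Define

$$\delta=\inf_{t\ge0}\min_i y_t^i .$$

This is the constant $\epsilon_1$ of [1], and it satisfies $N^{-NL}\le\delta\le1$ [3].

A *problem* consists of a time-homogeneous Markov chain $\{X_t\}$, functions $A(\cdot),b^1(\cdot),b^2(\cdot),\dots$, and deterministic initial states $\theta_0^1,\theta_0^2,\dots$. A network of size $N$ uses the first $N$ agents. The first two assumptions below are those of [1], made uniform in $N$.

**Assumption 1.** The quantities $A(x)$, $b^i(x)$ and $\theta_0^i$ are bounded uniformly in $x$ and $i$. There are $A$, $b^i$, $C_{\rm mix}$ and $\rho<1$ such that $\mathbf E[A(X_t)-A\mid X_0=x]$ and $\mathbf E[b^i(X_t)-b^i\mid X_0=x]$ have norm at most $C_{\rm mix}\rho^t$ for all $x,i,t$.

**Assumption 2.** The matrix $A$ is Hurwitz. We write $P$ for the positive definite solution of $A^\top P+PA=-I$ and $\gamma_{\max}$ for its largest eigenvalue.

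**Assumption 3.** The step-sizes are deterministic and nonnegative, and $\sum_t\alpha_t=\infty$.

The target $\theta^*$ solves $A\theta^*+\frac1N\sum_{i=1}^N b^i=0$.

**Definition 1.** Let $e_t=\max_i\mathbf E\|\theta_t^i-\theta^*\|^2$. The *settling time* $T_\varepsilon$ is the least $T$ such that $e_t\le\varepsilon$ for all $t\ge T$, or $\infty$ if there is none. A step-size sequence *attains exponent $\kappa$* on a problem if, for each $\varepsilon>0$, there is a constant $C$ such that

$$T_\varepsilon\le C(NL)^C\delta^{-\kappa}\quad\text{for every network.}\tag{2}$$

All our lower bounds use one family of scalar problems. For $\sigma\ge2$, let $h_t$ equal $1+\sigma^2$ with probability $1/(1+\sigma^2)$ and zero otherwise, so that it has mean $1$ and variance $\sigma^2$. Let $\xi_t$ be a uniform random sign, with all these variables independent. Problem $\mathcal P_\sigma$ is

$$X_t=(h_t,\xi_t),\qquad A(X_t)=-h_t,\qquad b^i(X_t)=\sqrt{h_t}\,\xi_t,\qquad\theta_0^i=1.$$

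This is least-squares regression of $\xi_t$ on $\sqrt{h_t}$. It satisfies Assumptions 1 and 2 with $\theta^*=0$.

For $N\ge3$, let $\mathbb H_N$ be the graph with arcs $(i,i)$ and $(i,1)$ for all $i$, and $(i,i+1)$ for $i<N$. It is strongly connected and has out-degrees at most three. Its random walk is a lazy version of the familiar winning-streak chain.

**Theorem 1.** *Run (1) on $\mathcal P_{19}$ with $\mathbb G_t=\mathbb H_N$ for all $t$. Then $2^{2-N}\le\delta\le N2^{2-N}$, and the following hold.*

**1) Harmonic step-size:** *If $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0>0$, then for all large $N$,*

$$e_t>1\quad\text{whenever}\quad 20N<t\le\exp\Big(\frac{2^N}{20N}\Big).$$

**2) Polynomial step-size:** *If $\alpha_t=\alpha_0/(t+1)^p$ with $\alpha_0>0$ and $0<p<1$, then $T_1=\Omega\big((2^N/N)^{1/(p(1-p))}\big)$.*

**3) Any non-increasing step-size:** *If $\{\alpha_t\}$ is non-increasing and satisfies Assumption 3, then*

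$$\limsup_{N\to\infty}\frac{\log T_1}{\log(1/\delta)}\ge4 .$$

*In particular, it attains no exponent below $4$.*

**Remark 1.** By Case 1, no sharpening of the constants in [1, Theorem 5] can guarantee that the error stays below one after fewer than doubly exponentially many rounds. Lemma 3 below also shows that any almost sure bound on the iterates, such as the constant $C_\theta$ there, is doubly exponential in $N$. The delay is entirely due to push-sum. The agents are identical, so the consensus-based algorithm of [1] reproduces the single-agent recursion on every graph. □

The next theorem drops monotonicity.

**Theorem 2.** *For every $\kappa<3$ there is $\sigma$ such that no sequence satisfying Assumption 3 attains exponent $\kappa$ on $\mathcal P_\sigma$. This remains true if (2) is required only for $\varepsilon=1$ and $N=3$.*

The problem is fixed before the step-sizes, so these may be tuned to the problem. The hard networks depend on the step-sizes but not on the samples.

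**Technical Challenge and Proof Sketch.** Agent $i$ has effective step-size $\alpha_t/y_t^i$. When $\alpha_t\approx t^{-p}$, the lightest agent is unstable for about $\delta^{-1/p}$ rounds, and the error grows exponentially in that number. The error then passes to heavy agents, where it decays only like $e^{-O(S_t)}$. Recovery therefore needs $t^{1-p}\gtrsim\delta^{-1/p}$, and the resulting exponent is at least 4.

A non-monotone sequence can use fewer, larger steps and let the network mix in between. However, exponent $\kappa$ forces $\alpha_t\lesssim t^{-1/\kappa}$, since one large step can displace a light agent. If $S_T\approx T^s$, about $T^{s+1/\kappa}$ or more steps must therefore contribute to $S_T$. We construct a network with $\delta\approx T^{s-1}$ in which each of them amplifies the error. Recovery by time $\delta^{-\kappa}$ then needs $s+1/\kappa\le\kappa s(1-s)$, which forces $\kappa\ge3$.

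## 3 Matching Upper Bounds

For $\alpha_0>0$, $0<p\le1$ and $q\ge0$, define

$$t_0=0,\qquad t_{k+1}=t_k+\lceil(k+1)^q\rceil,\qquad \alpha_{t_k}=a_k:=\frac{\alpha_0}{(k+1)^p},\tag{3}$$

and put $\alpha_t=0$ at all other times. The choice $q=0$ gives the ordinary polynomial step-size. Growing numbers of communication rounds between updates have been used before in distributed optimization [13, 14]. Let

$$M=\frac{48N^3L^2}{\delta}.$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that (1) uses the step-sizes (3). For every $\varepsilon>0$ there is $C_\varepsilon$, independent of the network, for which the following hold on every network.*

**1) Harmonic step-size:** *If $p=1$ and $q=0$, then $T_\varepsilon\le\exp(C_\varepsilon M\log^2M)$.*

**2) Polynomial step-size:** *If $p<1$, then $T_\varepsilon\le C_\varepsilon M^{\kappa(p,q)}(\log M)^{C_\varepsilon}$, where*

$$\kappa(p,q)=(1+q)\max\Big\{\frac1p,\ \frac1{(p+q)(1-p)}\Big\}.$$

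**3) Delayed start:** *If $p=1$, $q=0$, and the first $\lceil C_0M\log M\rceil$ step-sizes are replaced by zero, then $T_\varepsilon\le C_\varepsilon M\log M$. Here $C_0$ is the network-independent constant of Appendix A.*

Since $\kappa(p,0)=1/(p(1-p))$ and $\kappa(\frac12,\frac12)=3$, the three theorems give the following.

**Corollary 1.** *Consider the exponents that a single sequence satisfying Assumption 3 can attain on all problems satisfying Assumptions 1 and 2. Their infimum is $4$ over non-increasing sequences and $3$ over arbitrary sequences.*

**Remark 2.** Requiring $\sum_t\alpha_t^2<\infty$, as in [1], does not change either infimum, because $p$ may decrease to $1/2$. Case 3 is consistent with Theorem 2 because the delay depends on the network. □

**Proof Sketch and Technical Challenge.** The estimate from [3] used in [1] bounds the disagreement caused by an update made $g$ rounds ago by $O(\delta^{-1}\bar\epsilon^{\,g})$, for some $\bar\epsilon<1$. Summing over $g$ gives the product of $1/\delta$ and a mixing time. Lemma 7 gives $(M/g)e^{-g/M}$, whose sum is only $O(M\log M)$. As a result, the algorithm is stable once its step-size, averaged over the gaps between updates, falls below roughly $1/M$. Individual steps may still be far larger than $\delta$. We bound the growth before that time crudely and then track the recovery.

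## 4 Concluding Remarks

We have found the optimal dependence of Push-SA's settling time on the smallest push-sum weight when the step-sizes cannot depend on the network. The lower bounds concern the mean-square error, as in [1], and make no claim about typical sample paths. They cover deterministic step-sizes shared by all agents, so they do not apply to variants in which an agent adapts its step to its own weight. We have not optimized the dependence on $\varepsilon$. Finally, the noise level in Theorem 2 grows as $\kappa\to3$, and we do not know whether one fixed problem forces the exponent 3.

## Appendix A: List of Constants

For Theorem 2 we may assume $2\le\kappa<3$, and we take

$$\eta=1-\kappa/3,\qquad \sigma=2\exp(1+100/\eta).$$

For Theorem 3 we take $c=1/(16\gamma_{\max})$. In its proof, $C$ denotes constants that depend only on the problem and on $\alpha_0,p,q$, and that may change from line to line. The constant $C_0$ is a sufficiently large constant of this kind, fixed after (13). Constants $C_\varepsilon$ may also depend on $\varepsilon$.

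## Appendix B: Analysis and Proofs

### B.1 A Nonnegative Comparison System

On $\mathcal P_\sigma$, with $Y_r=\mathrm{diag}(y_r)$, recursion (1) reads

$$\tilde\theta_{r+1}=\hat W_r\big[(I-\alpha_rh_rY_r^{-1})\tilde\theta_r+\alpha_r\sqrt{h_r}\,\xi_r\mathbf 1\big].\tag{4}$$

Call round $r$ *unsafe* if $\alpha_r>\frac12\min_iy_r^i$, and *safe* otherwise. Fix $t$ and a set $F\subset\{0,\dots,t-1\}$ containing every unsafe round before $t$. Define $v_0=\mathbf 1$ and $v_{r+1}=\hat W_r\,\mathrm{diag}(g_r)v_r$, where

$$g_r^i=\begin{cases}1+(\sigma-1)\alpha_r/y_r^i,&r\in F,\\ 1-\alpha_r/y_r^i,&r\notin F.\end{cases}$$

These factors are at least $1$ on $F$ and at least $1/2$ off $F$.

**Lemma 1.** $e_t\ge2^{-|F|}N^{-2}(\mathbf 1^\top v_t)^2$.

**Proof of Lemma 1:** We use a signed version of the change of measure behind the Hammersley–Chapman–Robbins inequality. Put $Z_r=1-(h_r-1)/\sigma$ and $Z=\prod_{r\in F}Z_r$. Then

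$$\mathbf EZ_r=1,\qquad\mathbf E[Z_rh_r]=1-\sigma,\qquad\mathbf EZ^2=2^{|F|}.$$

Expand (4) from time $0$. Every term containing a sign $\xi_r$ has mean zero after multiplication by $Z$. The remaining product is affine in each $h_r$, so independence gives $\mathbf E[Z\tilde\theta_t]=v_t$. By Cauchy–Schwarz, $\mathbf E(\mathbf 1^\top\tilde\theta_t)^2\ge2^{-|F|}(\mathbf 1^\top v_t)^2$. Finally, $\mathbf 1^\top\tilde\theta_t/N$ is a convex combination of the $\theta_t^i$ with deterministic coefficients, so its second moment is at most $e_t$. ∎

A *token* is a Markov chain $J_r$ on the agents with $\mathbf P(J_{r+1}=i\mid J_r=j)=\hat w_r^{ij}$. If it starts at $J_u=j$, nonnegativity gives, for $u\le u'\le t$,

$$v_{u'}^i\ge v_u^j\,\mathbf E\Big[\prod_{r=u}^{u'-1}g_r^{J_r};\ J_{u'}=i\Big].\tag{5}$$

**Lemma 2.** *For this token, $\mathbf P(J_r=i)\le y_r^i/y_u^j$. If $U=\{u,\dots,u'-1\}\setminus F$ and $\mathcal E$ is an event of positive probability, then*

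$$\mathbf E\Big[\prod_{r\in U}g_r^{J_r};\ \mathcal E\Big]\ge\mathbf P(\mathcal E)\exp\Big(-\frac{2N}{y_u^j\,\mathbf P(\mathcal E)}\sum_{r\in U}\alpha_r\Big).$$

**Proof of Lemma 2:** The first inequality holds at $r=u$ and is preserved by multiplication by $\hat W_r$. It implies $\mathbf E[1/y_r^{J_r}]\le N/y_u^j$. Now use $1-x\ge e^{-2x}$ on $[0,\frac12]$ and Jensen's inequality conditionally on $\mathcal E$. ∎

### B.2 Non-increasing Step-size

On $\mathbb H_N$, the stationary vector $w=\hat Ww$ with entries summing to $N$ satisfies

$$w^i=3\cdot2^{-i}w^1\quad(1<i<N),\qquad w^N=2^{2-N}w^1 .$$

Since $y_0\ge w/w^1$ entrywise, we have $y_t\ge w/w^1$ for all $t$, and so $\delta\ge2^{2-N}$.

Every entry in the first row of $\hat W$ is at least $1/3$. Hence $w^1\ge N/3$, $y_t^1\ge N/3$ for $t\ge1$, and $\sum_i|y_t^i-w^i|\le2N(2/3)^t$. In particular, $\delta\le w^N\le N2^{2-N}$. Moreover, $2N(2/3)^{4N}\le2N5^{-N}\le w^N/2$, so

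$$\min_iy_t^i\ge w^N/2\quad\text{and}\quad y_t^N\le3w^N/2\qquad(t\ge4N).\tag{6}$$

**Lemma 3.** *Let $\sigma=19$, let $\{\alpha_t\}$ be non-increasing, and let $m\le\infty$ be the number of rounds with $\alpha_t>w^N/4$. If $m\ge4N$, then*

$$e_t\ge2^{t-20N}\quad(4N\le t\le m),\qquad e_t\ge2^{m-20N}e^{-12S_t}\quad(t>m).$$

**Proof of Lemma 3:** Let $n=\min\{t,m\}$ and $F=\{0,\dots,n-1\}$. By (6), $F$ contains all unsafe rounds before $t$, and $g_r^N\ge1+18/6=4$ for $4N\le r<n$. Agent $N$ has self-weight $1/2$, so

$$v_n^N\ge2^{-n}4^{n-4N}=2^{n-8N}.$$

If $t>m$, the arc $(N,1)$ gives $v_{m+1}^1\ge v_m^N/4$. Start a token at agent 1 at time $m+1$. Since $y_{m+1}^1\ge N/3$, (5) and Lemma 2 give $\mathbf 1^\top v_t\ge2^{m-8N-2}e^{-6S_t}$. Both claims follow from Lemma 1 and $16N^2\le2^{4N}$. ∎

**Proof of Theorem 1:** The bounds on $\delta$ were shown above. If $m>20N$, Lemma 3 gives $T_1\ge m$ and, when $T_1$ is finite,

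$$(m-20N)\log2\le12S_{T_1}.\tag{7}$$

In Case 1, $m\ge\alpha_02^N/N-1$ and $S_t\le\alpha_0(1+\log t)$. The claim follows from Lemma 3 because $(\log2)/12>1/20$.

In Case 2, $m\ge(\alpha_02^N/N)^{1/p}-1$ and $S_t\le\alpha_0t^{1-p}/(1-p)$, so the claim follows from (7).

In Case 3, suppose that $T_1\le2^{\kappa N}$ for all large $N$, with $0<\kappa<4$. Then $m$ is finite for all large $N$, so $\alpha_t\to0$. Let

$$s=\limsup_{t\to\infty}\frac{\log(t\alpha_t)}{\log t}.$$

We have $s\le1$, and $s\ge0$ by Assumption 3. Also $S_t\le t^{s+o(1)}$. Let $t\to\infty$ along a sequence with $\alpha_t=t^{s-1+o(1)}$, and choose the least $N\ge3$ with $N2^{-N}<\alpha_t$. Then $N\to\infty$, $m>t$ and $2^N\le t^{1-s+o(1)}$. Inequality (7) gives

$$t-O(\log t)\le t^{\kappa s(1-s)+o(1)}\le t^{\kappa/4+o(1)},$$

which is a contradiction. ∎

### B.3 Arbitrary Step-size

**Lemma 4.** *If (2) holds on $\mathcal P_\sigma$ with $\kappa>0$, $\varepsilon=1$ and $N=3$, then $\alpha_t\le t^{-1/\kappa+o(1)}$.*

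**Proof of Lemma 4:** Given a large $t$, let $r$ be the largest integer with $C(3(r+2))^C2^{\kappa(r+1)}\le t$, where $C$ comes from (2). Then $2^r=t^{1/\kappa-o(1)}$.

Use the complete graph except in rounds $t-r,\dots,t$, in which the only non-self arc is $(3,1)$. This network has period $r+2$ and $\delta=2^{-r-1}$, so $e_{t+1}\le1$. The state $\theta_{t+1}^3$ contains the term $2^r\alpha_t\sqrt{h_t}\,\xi_t$, which is orthogonal to its other terms. Therefore $2^r\alpha_t\le1$. ∎

For $I=\{T,\dots,2T-1\}$ and $x>0$, put

$$n(x)=|\{r\in I:\alpha_r\ge x\}|,\qquad\mu(x)=\sum_{r\in I}\min\{\alpha_r/x,1\}.$$

The next lemma finds a scale at which the large steps control the small ones. The selection resembles that of Pólya peaks in function theory.

**Lemma 5.** *Let $0<\eta<1$, $S=\sum_{r\in I}\alpha_r>0$ and $a=\max_{r\in I}\alpha_r\le1$. There is $\bar y\in(0,a]$ such that $n=n(\bar y)$ satisfies*

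$$\mu(\bar y)\le\frac n\eta,\qquad n\ge\frac{\eta S}a,\qquad\frac{\bar yn}T\ge\Big(\frac{\eta S}T\Big)^{1/(1-\eta)}.$$

**Proof of Lemma 5:** The function $x^{1-\eta}n(x)$ attains its maximum $\Lambda$ at one of the positive step-sizes, which we call $\bar y$. For every $x>0$,

$$\sum_{r\in I}\min\{\alpha_r,x\}=\int_0^xn(u)\,du\le\frac{\Lambda x^\eta}\eta .$$

Taking $x=\bar y$ gives the first claim. Taking $x=a$ gives $\eta S\le\Lambda a^\eta\le\min\{na,\Lambda\}$. This proves the second claim. It also proves the third, because $n\le T$ implies $(\bar yn/T)^{1-\eta}\ge\Lambda/T$. ∎

**Lemma 6.** *Suppose $\alpha_t\to0$. Let $T$ be a sufficiently large power of two, let $\bar y\le1/2$, and let $T^{-2}\le\Delta\le\bar y/32$. There is a network with $N=3$, $L=O(\log^2T)$ and $\delta\ge\Delta/2$ such that, on $\mathcal P_\sigma$ and for all $t>2T$,*

$$\log e_t\ge2n(\bar y)\log\frac\sigma2-200\mu(\bar y)-\frac{16T\Delta}{\bar y}-4S_t-O(\log T).\tag{8}$$

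*The implied constants depend only on the step-size sequence.*

**Proof of Lemma 6:** Agent 1 will be heavy, agent 3 will have weight about $\bar y$, and agent 2 will carry small amounts between them.

*Construction.* A *move* $j\to i$ is a round whose only non-self arc is $(j,i)$. It transfers half of $j$'s weight to $i$. Start with complete graphs. Immediately before time $T$, make just enough moves $3\to1$ to bring $y^3$ into $(\bar y/2,\bar y]$. From round $2T$ on, use complete graphs again.

Let $\ell$ be the power of two in $[5\log_2T,10\log_2T)$. Divide $I$ into *windows* of $\ell^2$ rounds, and each window into $\ell$ slots of $\ell$ rounds. For a given window, let $n'$ and $\mu'$ be its contributions to $n(\bar y)$ and $\mu(\bar y)$. Choose a slot that contributes at most $\mu'/\ell$ to $\mu(\bar y)$, and set

$$\phi=\min\{\bar y/16,\ 4\bar y\mu'/\ell+\Delta\}\ge\Delta .$$

Put $(\phi_1,\phi_2)=(2\phi,\phi)$ if $y^3\le\bar y$ at the start of the window, and $(\phi_1,\phi_2)=(\phi,2\phi)$ otherwise. From the beginning of the chosen slot, perform the following *exchange*:

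- (a) repeat $2\to1$ until $y^2\le\phi_1$;
- (b) make one move $3\to2$;
- (c) repeat $2\to3$ until $y^2\le\phi_2$;
- (d) make one move $1\to2$.

All other rounds of the window have only self-arcs.

*Weights.* We claim that each window starts with $y^1,y^2\ge1$ and $\bar y/2<y^3\le9\bar y/8$. This is true of the first window, so suppose it holds for a given one.

Step (a) leaves agent 2 with a weight $\psi_1\in(\phi_1/2,\phi_1]$. After (b), its weight lies in $(\bar y/4,\bar y]$ and so exceeds $\phi_2$. Step (c) therefore leaves it with a weight $\psi_2\in(\phi_2/2,\phi_2]$. The net change in $y^3$ is $\psi_1-\psi_2$. Its magnitude is below $2\phi\le\bar y/8$, and it is positive exactly when $y^3$ started at or below $\bar y$. Before (d) we have $y^1>2$, so (d) restores $y^1,y^2\ge1$. This proves the claim.

The exchange takes at most $2\log_2(3/\Delta)+4\le\ell$ rounds, so it fits in its slot. During it, all weights exceed $\phi/2$ and $y^3\le9\bar y/8$. Outside the exchanges, all weights exceed $\bar y/2$. Thus $\delta\ge\Delta/2$. The arcs of an exchange form a strongly connected graph, so we may take $L=3\ell^2$.

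*Unsafe rounds.* Let $F$ consist of exactly the unsafe rounds before $t$. In a window, an unsafe round outside the exchange has $\alpha_r>\bar y/4$, so there are at most $4\mu'$ of these.

If $\mu'\le\ell/128$, every step in the chosen slot is at most $\bar y\mu'/\ell\le\phi/4$, and the exchange has no unsafe round. Otherwise it has at most $\ell<128\mu'$ of them. In either case the window contributes at most $132\mu'$ rounds to $F$.

*Growth in a window.* Start a token at agent 3 at the beginning of the window. Let $\mathcal E$ be the event that it is at agent 3 at the end of (c). The only alternative is agent 2, so Lemma 2 gives

$$\mathbf P(\mathcal E)\ge1-4\phi/\bar y\ge\max\{3/4,\ e^{-8\phi/\bar y}\}.$$

On $\mathcal E$, the token always sits at an agent of weight at most $2\bar y$, and it ends the window at agent 3. Each round with $\alpha_r\ge\bar y$ is unsafe and contributes a factor $g_r^{J_r}\ge\sigma/2$. Other unsafe rounds contribute at least $1$. Safe rounds have $\alpha_r<\bar y$, so their step-sizes sum to at most $\bar y\mu'$. By (5) and Lemma 2, $\log v^3$ increases over the window by at least

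$$n'\log\frac\sigma2-16\mu'-\frac{8\phi}{\bar y}\ \ge\ n'\log\frac\sigma2-48\mu'-\frac{8\Delta}{\bar y}.$$

*Remaining rounds.* The initial moves and round $2T$ number at most $\ell+1$. Each loses a factor of at most $4$, in $v^3$ or in $\mathbf 1^\top v$ respectively. In every other round outside $I$, the graph is complete and all weights equal $1$. The loss there is at most a factor $e^{2\alpha_r}$, and only a bounded number of these rounds are unsafe.

Sum over the at most $T$ windows and apply Lemma 1. Since $96+132\log2<200$, we obtain (8). ∎

**Proof of Theorem 2:** Take $\eta$ and $\sigma$ from Appendix A, and suppose that (2) holds for $\varepsilon=1$ and $N=3$. By Lemma 4, $\alpha_t\le t^{-1/\kappa+o(1)}$. With $T$ ranging over powers of two, let

$$s=\limsup_{T\to\infty}\frac{\log(S_{2T}-S_T)}{\log T}.$$

Then $0\le s\le1$ by Assumption 3 and $\alpha_t\to0$, and $S_t\le t^{s+o(1)}$. Let $T\to\infty$ along a sequence realizing this limit superior.

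Take $\bar y$ and $n$ from Lemma 5, and put $\Delta=\bar yn/(32T)\le\bar y/32$. Then $\bar y\to0$ and

$$n\ge T^{s+1/\kappa-o(1)},\qquad\Delta\ge T^{-(1-s)/(1-\eta)-o(1)}.$$

Since $\eta\le1/3$, eventually $\Delta\ge T^{-2}$, and Lemma 6 applies. By the choice of $\sigma$, (8) gives

$$\log e_t\ge n-4S_t-O(\log T)\qquad(t>2T).$$

On the other hand, $\kappa/(1-\eta)=3$, so (2) gives $T_1\le T^{3(1-s)+o(1)}$ for this network. Evaluating the last display at $t=\max\{2T+1,T_1\}$ and comparing powers of $T$ yields

$$s+\frac1\kappa\le s\max\{1,\,3(1-s)\}.$$

Hence $1/\kappa\le\max\{0,\,2s-3s^2\}\le1/3$, contradicting $\kappa<3$. ∎

### B.4 Upper Bounds

Write $\hat W_{u,t}=\hat W_{t-1}\cdots\hat W_u$, with $\hat W_{u,u}=I$, and define

$$R_{u,t}^{ij}=\frac{\hat W_{u,t}^{ij}}{y_t^i}-\frac1N,\qquad K(g)=N\sup_u\max_{i,j}|R_{u,u+g}^{ij}|.$$

The next proof applies Nash's argument to the quadratic comparison function of [15, 1].

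**Lemma 7.** *For all $g\ge1$, $K(g)\le H(g):=(M/g)e^{-g/M}$.*

**Proof of Lemma 7:** Fix $u$ and $j$, and let $f_t^i=\hat W_{u,t}^{ij}/y_t^i\ge0$. Then $\sum_iy_t^if_t^i=1$. Each $f_{t+1}^i$ is a convex combination of the $f_t^l$, with coefficients $\hat w_t^{il}y_t^l/y_{t+1}^i$. Hence $\omega_t=\max_if_t^i-\min_if_t^i$ is non-increasing, and $|f_t^i-1/N|\le\omega_t$. Moreover,

$$V_t:=\sum_iy_t^i\Big(f_t^i-\frac1N\Big)^2=\sum_iy_t^if_t^i\Big(f_t^i-\frac1N\Big)\le\omega_t .$$

Expanding squares gives

$$V_t-V_{t+1}=\sum_{i,l}\hat w_t^{il}y_t^l\,(f_t^l-f_{t+1}^i)^2,$$

where every nonzero coefficient is at least $\delta/N$.

Join $(l,r)$ to $(i,r+1)$ whenever $(l,i)$ is an arc of $\mathbb G_r$ and $t\le r<t+L$. This undirected graph is connected, by the self-arcs and uniform strong connectivity. It therefore contains a simple path of at most $2NL$ edges between the largest and smallest entries of $f_t$. With $Q=2N^2L/\delta$, Cauchy–Schwarz along this path gives

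$$V_t-V_{t+L}\ge\omega_t^2/Q\ge V_t^2/Q .$$

Thus $1/V$ increases by at least $1/Q$ every $L$ rounds while $V>0$, and $V_{u+nL}\le Q/n$. Summing the first inequality over the next $n$ periods gives $n\omega_{u+2nL}^2\le Q^2/n$, that is, $\omega_{u+2nL}\le Q/n$. Together with $\omega_u\le1/\delta$, this yields $\omega_{u+g}\le4LQ/g$ for all $g\ge1$. Hence $K(g)\le M/(6g)$.

Finally, direct multiplication shows that $R_{u,t}^{ij}=\sum_lR_{r,t}^{il}\,y_r^l\,R_{u,r}^{lj}$ for $u<r<t$. So $K(g+g')\le K(g)K(g')$. The integer $G=\lceil eM/6\rceil\le M/2$ satisfies $K(G)\le1/e$. With $n=\lfloor g/(2G)\rfloor$,

$$K(g)\le e^{-n}K(g-nG)\le e^{1-g/M}\frac M{3g}\le H(g).\qquad∎$$

For the step-sizes (3), put

$$\Gamma_k=\sum_{j<k}a_j,\qquad A_k=A(X_{t_k}),\qquad\beta_k=A_k\theta^*+\frac1N\sum_ib^i(X_{t_k}).$$

Let $\mathcal F_k$ be generated by $X_0,\dots,X_{t_{k-1}}$, with $\mathcal F_0$ trivial. The following single-agent estimate is a block form of the standard Lyapunov argument; compare [16].

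**Lemma 8.** *Let $\chi\in\{0,1\}$, let $w_m$ be $\mathcal F_m$-measurable, and let $w_{k+1}=w_k+a_k(A_kw_k+\chi\beta_k)$ for $k\ge m$. Then*

$$\|w_k\|_{L^2}\le Ce^{-2c(\Gamma_k-\Gamma_m)}\|w_m\|_{L^2}+C\chi a_m^{1/4}.$$

**Proof of Lemma 8:** First suppose that $\nu=\sqrt{a_m}$ is below a sufficiently small constant. Divide the indices from $m$ onward into blocks $[n,n')$ with $\nu\le\Gamma_{n'}-\Gamma_n\le2\nu$. For $n\le l\le n'$, we have $\|w_l-w_n\|\le C\nu(\|w_n\|+\chi)$ on every sample path.

By Assumption 1, the conditional means of $A_l-A$ and $\beta_l$ given $\mathcal F_n$ have norm at most $C\rho^{l-n}$. Since $a_l\le\nu^2$, it follows that

$$\big\|\mathbf E[w_{n'}-w_n\mid\mathcal F_n]-(\Gamma_{n'}-\Gamma_n)Aw_n\big\|\le C\nu^2(\|w_n\|+\chi).$$

Using $A^\top P+PA=-I$, we obtain

$$
\begin{aligned}
\mathbf E[w_{n'}^\top Pw_{n'}\mid\mathcal F_n]
&\le w_n^\top Pw_n-\nu\|w_n\|^2+C\nu^2(\|w_n\|^2+\chi)\\
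&\le\Big(1-\frac\nu{2\gamma_{\max}}\Big)w_n^\top Pw_n+C\chi\nu^2 .
\end{aligned}
$$

At least $(\Gamma_k-\Gamma_m)/(2\nu)-1$ blocks are complete by index $k$. Iterating, and using the pathwise bound on the incomplete block, gives

$$\mathbf E\|w_k\|^2\le Ce^{-4c(\Gamma_k-\Gamma_m)}\mathbf E\|w_m\|^2+C\chi\nu .$$

Only a bounded number of initial indices violate the smallness condition on $\nu$, and their effect is absorbed in $C$. ∎

**Proof of Theorem 3:** We first treat Cases 1 and 2. Define

$$x_t^i=\tilde\theta_t^i-y_t^i\theta^*,\qquad z_t=\frac1N\sum_ix_t^i,\qquad D_t=\max_i\|\theta_t^i-\theta^*-z_t\|,$$

and let $\zeta_k=\|z_{t_k}\|_{L^2}$ and $d_k=\|D_{t_k}\|_{L^2}$.

*Two coupled inequalities.* The average $z_t$ changes only at updates. There it follows the recursion of Lemma 8 with $\chi=1$, plus an $\mathcal F_{k+1}$-measurable perturbation of norm at most $Ca_kD_{t_k}$. Apply Lemma 8 with $\chi=0$ to each perturbation. By linearity,

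$$\zeta_k\le Ce^{-2c(\Gamma_k-\Gamma_m)}\zeta_m+Ca_m^{1/4}+C\sum_{j=m}^{k-1}a_je^{-2c(\Gamma_k-\Gamma_j)}d_j\qquad(k\ge m).\tag{9}$$

Next, unrolling (1) gives

$$\theta_t^i-\theta^*-z_t=\sum_lR_{0,t}^{il}x_0^l+\sum_{r<t}\alpha_r\sum_lR_{r,t}^{il}\big(A(X_r)\theta_r^l+b^l(X_r)\big).$$

Apply Lemma 7 and absorb the initial condition into the term $j=0$. This yields

$$\|D_t\|_{L^2}\le C\sum_{j:\,t_j<t}H(t-t_j)\,a_j(1+\zeta_j+d_j)\qquad(t\ge1).\tag{10}$$

*Step-size sums.* Comparison with an integral gives

$$\sum_{j<k}a_je^{-c(\Gamma_k-\Gamma_j)}\le1/c.\tag{11}$$

We also have $\Gamma_k/k\le Ck^{-p}\log(k+1)$. Since $a_j$ decreases and the gaps are non-decreasing, for $j<k$,

$$t_k-t_j\ge\frac{(k-j)k^q}C,\qquad\Gamma_k-\Gamma_j\le(k-j)\frac{\Gamma_k}k,\qquad\sum_{l<k}\frac{a_l}{k-l}\le Ck^{-p}\log(k+1).$$

The last bound follows by splitting the sum at $k/2$.

Put $\lambda_k=Mk^{-(p+q)}\log(k+1)$. If $\lambda_k$ is below a sufficiently small constant, then $c(\Gamma_k-\Gamma_j)\le(t_k-t_j)/M$ for all $j<k$, and so

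$$\sum_{j<k}H(t_k-t_j)\,a_je^{c(\Gamma_k-\Gamma_j)}\le\sum_{j<k}\frac{Ma_j}{t_k-t_j}\le C\lambda_k.\tag{12}$$

Let $k_0=\lceil(C_0M\log M)^{1/(p+q)}\rceil$. Taking $C_0$ large makes $\sup_{k\ge k_0}\lambda_k$ as small as we wish, uniformly in $M$.

*Growth and recovery.* Each $\theta_{t+1}^i$ is a convex combination of the vectors $\theta_t^l+\alpha_t(A(X_t)\theta_t^l+b^l(X_t))/y_t^l$. Hence $d_k\le B:=(C/\delta)^{k_0+1}$ for $k\le k_0$, where we take $C\ge2$. Define

$$\varphi_k=1+Be^{-c(\Gamma_k-\Gamma_{k_0})},$$

and note that $\varphi_j\le\varphi_ke^{c(\Gamma_k-\Gamma_j)}$ for $j\le k$.

We claim that $d_k\le\varphi_k$ for all $k$. This is clear for $k\le k_0$. Let $k>k_0$ and suppose the claim holds below $k$. Then (9) with $m=0$ and (11) give $\zeta_j\le C\varphi_j$ for $j\le k$. By (10) and (12),

$$d_k\le C\lambda_k\varphi_k.\tag{13}$$

The constant here does not depend on $C_0$. Fix $C_0$ so that (12) applies and $C\lambda_k\le1$ for all $k\ge k_0$. This closes the induction, and it also shows that $\zeta_k\le C\varphi_k$ for all $k$.

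For $k\ge k_0$ and $t_k<t\le t_{k+1}$, separate the term $j=k$ in (10). Since $H$ is decreasing and at most $M$,

$$\|D_t\|_{L^2}\le C(Ma_k+\lambda_k)\varphi_k\le CMk^{-p}\log(k+1)\,\varphi_k.\tag{14}$$

Let $k_1\ge k_0$ be the first index with $\varphi_{k_1}\le2$. Because $\log B\le Ck_0\log M$,

$$k_1\le C(k_0\log M)^{1/(1-p)}\quad\text{if }p<1,\qquad\log k_1\le Ck_0\log M\quad\text{if }p=1.\tag{15}$$

*Settling.* Fix $\varepsilon'>0$. Take $m=1+\max\{k_1,\lceil(C'M\log M)^{1/p}\rceil\}$, with $C'$ large in terms of $\varepsilon'$ and independent of the network. By (14), $\|D_t\|_{L^2}\le\varepsilon'$ for all $t\ge t_m$. Also $a_m^{1/4}\le\varepsilon'$ and $\zeta_m\le C$. Therefore (9) and (11) give

$$\zeta_k\le Ce^{-2c(\Gamma_k-\Gamma_m)}+C\varepsilon'\le C\Big(\frac{m+1}{k+1}\Big)^{2c\alpha_0}+C\varepsilon'\qquad(k\ge m).$$

For $t_k<t\le t_{k+1}$ we have $\sqrt{e_t}\le\zeta_{k+1}+\|D_t\|_{L^2}$. Choose $\varepsilon'$ to be a small multiple of $\sqrt\varepsilon$. Then $e_t\le\varepsilon$ after $C_\varepsilon m$ updates, so

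$$T_\varepsilon\le C_\varepsilon m^{1+q}.$$

Substituting (15) and the value of $k_0$ proves Cases 1 and 2.

In Case 3, the first $k_0$ rounds only average the initial states. So $d_k,\zeta_k\le C$ for $k\le k_0$, and we may take $B=C$. Inequality (10) still holds, and (9) holds for $m\ge k_0$. The induction goes through with $m=k_0$ in place of $m=0$, and it gives $k_1\le Ck_0$. The settling argument then yields $T_\varepsilon\le C_\varepsilon M\log M$. ∎
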